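# Hamiltonian Cycles and the Principal Minors of the Fundamental Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 1996 Filar and Liu showed that Hamiltonian cycles minimize the (1,1)-entry of the fundamental matrix $H$ among deterministic policies. We determine how far this extends to the other principal minors of $H$, for unperturbed unichain stationary policies on a strongly connected directed graph with $N$ nodes and no self-loops. Every $k\times k$ principal minor is at least $\frac1{2k}+\frac1{2N}$. Write $N=qk+r$ with $0\le r<k$. On the complete graph, such a minor is minimized by a Hamiltonian cycle if and only if $N<3k$ or $2r(q+1)\le N$. If the mean holding times at the nodes may also be chosen, then on every such graph a deterministic policy minimizes each principal minor, and also $\det(I+XH)$ for each nonnegative diagonal $X$. A limiting case, which needs no holding times, gives the minimum of every nonnegatively weighted trace of $H$, and a criterion whose minimizers on a Hamiltonian graph are exactly the optimal travelling salesman tours.

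*Key words:* Markov decision process, Hamiltonian cycle, fundamental matrix, principal minor.

## 1 Introduction

In 1996 Filar and Liu [1] found that the first two coefficients of Blackwell's expansion [2] detect a Hamiltonian cycle (HC for short). Their criterion is the top left entry of the fundamental matrix $H=(I-P+P^*)^{-1}$. HC's minimize it among deterministic policies, under a small perturbation or none. Ejov, Filar and Nguyen [3] quantified the perturbation, and Borkar, Ejov and Filar [4] treated doubly stochastic policies.

Two other functions of $H$ have since been studied. Litvak and Ejov [5] showed that HC's minimize the trace over all stochastic matrices (see [6] for the perturbed case). Kirkland [7] found the least trace on any strongly connected graph, and Borkar and Miclo [8] studied related problems in continuous time. Ejov, Filar, Murray and Nguyen [9] showed that longest cycles optimize a determinant equal to $1/\det H$. Also, the bound $H_{11}\ge\frac12+\frac1{2N}$ for randomized policies follows from the theorem of Aldous and Shepp [10] on the least variable phase-type distribution.

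The entry $H_{11}$ and the determinant are the smallest and the largest principal minors of $H$. We know of no corresponding results for the minors in between, or for traces with arbitrary nonnegative weights. We prove one inequality that contains all these cases. It is exact on every strongly connected graph once holding times may be chosen. In discrete time an arithmetic obstruction appears, and we determine it for every $N$ and $k$. For example, on the complete graph an HC minimizes a $2\times2$ principal minor unless $N$ is odd and at least 7.

Section 2 fixes the notation. Section 3 states the results and derives them from four lemmata, which are proved in Section 4.

## 2 Preliminaries, Notation and Review

### 2.1 Policies on a Directed Graph

Let $G$ be a strongly connected directed graph without self-loops on $V=\{1,\dots,N\}$, where $N\ge2$. Cycles are directed and simple. A *policy* is a stochastic matrix $P$ that is supported on the arcs of $G$ and is unichain, that is, has a single recurrent class. A *deterministic* policy is a zero-one policy, so it has exactly one cycle. Every cycle of $G$ is the cycle of some deterministic policy. We use no perturbation.

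For nonempty $A\subseteq V$, let $F(A)$ be the determinant of $I-P$ with the rows and columns in $A$ deleted, with $F(V)=1$. Put $n_i=F(\{i\})$. Then $\operatorname{adj}(I-P)=\mathbf 1n^T$ and $n^TP=n^T$, and $n_i>0$ exactly on the recurrent class.

Let $f:V\to V$ be a random map with independent values and $\Pr(f(i)=j)=P_{ij}$. Let $w_C$ be the probability that $C$ is the only cycle of $f$. Thus $w_C>0$ if and only if $C$ lies in the recurrent class and all its arcs have positive probability.

Given numbers $\beta_{ij}\in[0,1]$ on the arcs, let $b_C$ be their product along $C$. We write $\circ$ for the entrywise product. The next lemma collects standard facts: the matrix-forest theorem, the cycle representation of the stationary flow (see [11]), and a row-by-row expansion of the kind used in [9].

**Lemma 2.1** *$F(A)$ is the probability that every cycle of $f$ meets $A$, so $F$ is nondecreasing in $A$. Moreover,*

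$$n_iP_{ij}=\sum_{C\ni(i,j)}w_C,\qquad \det(I-\beta\circ P)\ge\sum_Cw_C(1-b_C).\tag{1}$$

*These statements do not require $P$ to be unichain.*

Proof: A determinant is affine in each row, so $\det(I-\beta\circ P)$ is the expectation of $\prod(1-b_C)$, the product being over the cycles of $f$. This gives the inequality. Taking $\beta_{ij}=0$ for $j\in A$ and $\beta_{ij}=1$ otherwise gives the formula for $F(A)$. The event that every cycle of $f$ contains $i$ does not depend on $f(i)$, which gives the first identity in (1). □

### 2.2 Holding Times and the Criterion

Suppose the process waits at node $i$ for an exponential time of mean $h_i>0$. Put $\mu=\sum_in_ih_i$. In terms of the interest rate $\lambda$, Blackwell's expansion reads

$$(I-P+\lambda\operatorname{diag}h)^{-1}=\frac{\mathbf 1n^T}{\lambda\mu}+D+O(\lambda).\tag{2}$$

Define $H=I+DP$. Then $H_{ij}$ is the constant term in the expected discounted number of visits to $j$ from $i$, each visit being counted on arrival. We call the case $h=\mathbf 1$ *discrete time*. In that case $D$ is the deviation matrix and $H=D+P^*=(I-P+P^*)^{-1}$ is the matrix of [1].

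For arc weights $z_{ij}\in[0,1]$, put $\beta_{ij}=1-z_{ij}$ and

$$\Psi_z(P,h)=\det\big(I+D(z\circ P)\big).\tag{3}$$

If $z_{ij}=z_j$ and $Z=\operatorname{diag}(z_j)$, then $\Psi_z=\det(I-Z+HZ)$. When $(z_j)$ is the indicator of a set $S$, this is the principal minor $\det H_S$. When $z_j=x_j/(1+x_j)$, it is a positive constant multiple of $\det(I+XH)$, where $X=\operatorname{diag}(x_j)$.

For nodes $i,j$ of a cycle $C$, let $\beta_C(i,j)$ be the product of the $\beta$'s along $C$ from $i$ to $j$, with $\beta_C(i,i)=1$. Define

$$Q_C(p)=\sum_{i,j\in C}\beta_C(i,j)p_ip_j,\qquad \theta_z(C)=\min\Big\{Q_C(p):p\ge0,\ \sum_{i\in C}p_i=1\Big\}.\tag{4}$$

Then $0<\theta_z(C)\le1$, and $\theta_z(C)$ is continuous in $z$.

A set $S$ that meets $C$ cuts it into *gaps*. A gap consists of a node of $S$ and the nodes that follow it before $C$ next enters $S$. Its length is its number of nodes.

## 3 Main Results

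The first theorem says that randomization never improves the criterion (3), provided the holding times are free.

**Theorem 3.1** *For all arc weights $z_{ij}\in[0,1]$,*

$$\min_{P,h}\Psi_z(P,h)=\min_C\theta_z(C),$$

*and a deterministic policy with suitable holding times attains the minimum. Given rational $P$, $h$ and $z$, a cycle with $\theta_z(C)\le\Psi_z(P,h)$ can be found in polynomial time.*

**Corollary 3.1** *Let $|S|=k\ge1$. Then*

$$\min_{P,h}\det H_S=\min_{C:\,C\cap S\ne\emptyset}\Big(2\sum_g\frac g{g+1}\Big)^{-1}\ \ge\ \frac1{2k}+\frac1{2N},\tag{5}$$

*where $g$ runs over the gap lengths of $C$.*

For arc weights $a_{ij}\ge0$, let $a(C)$ be their sum along $C$, and put

$$L_a(P)=\sum_{i,j}a_{ij}P_{ij}D_{ji},\qquad \alpha(C)=\frac{|C|-1}{2|C|}\,a(C).$$

**Corollary 3.2** *In discrete time, $\min_PL_a(P)=-\max_C\alpha(C)$, and a deterministic policy attains the minimum. In particular, for node weights $a_j\ge0$,*

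$$\min_P\sum_ja_jH_{jj}=\sum_ja_j-\max_C\frac{|C|-1}{2|C|}\sum_{j\in C}a_j.\tag{6}$$

A single nonzero weight in (6) gives the criterion of [1]. Equal weights give the trace of [5] and [7].

**Corollary 3.3** *Let $G$ be Hamiltonian, with arc costs $0\le c_{ij}\le c^*$. Put $a_{ij}=B-c_{ij}$, where $B>(N-1)c^*$. In discrete time, the policies minimizing $L_a$ are exactly the HC's of least cost.*

The second theorem settles what happens to the minors in discrete time. Let $|S|=k\ge1$ and $N=qk+r$ with $0\le r<k$. Call an HC *balanced* if all its gaps have length $q$ or $q+1$, and put

$$\psi_{N,k}=\frac{(q+1)(N+r)}{2N^2}.$$

**Theorem 3.2** *In discrete time the following hold.*

*(i) Every deterministic policy satisfies $\det H_S\ge\psi_{N,k}$, with equality exactly for balanced HC's.*

*(ii) If $q\le2$ or $2r(q+1)\le N$, the same is true of all policies.*

*(iii) If $q\ge3$ and $2r(q+1)>N$, some policy on the complete graph has $\det H_S<\psi_{N,k}$.*

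The condition $2r(q+1)\le N$ says that the longer gaps contain at most half of the nodes.

We need four lemmata. Call $z$ *active* for $P$ if $z_{ij}P_{ij}>0$ for some recurrent $i$ and some $j$.

**Lemma 3.1** *Let $z$ be active and $K=\beta\circ P$. Then $I-K$ is invertible, and with $y=(I-K)^{-1}h$,*

$$\Psi_z(P,h)=\frac{\det(I-K)}{\mu^2}\sum_in_ih_iy_i.\tag{7}$$

For a real vector $y$ and a cycle $C$, put

$$\Lambda_C=\sum_{(i,j)\in C}(y_i-\beta_{ij}y_j),\qquad \Xi_C=\sum_{(i,j)\in C}y_i(y_i-\beta_{ij}y_j).$$

The differences $y_i-\beta_{ij}y_j$ act as holding times on $C$, but they may be negative. The next lemma shows that negative holding times do not help.

**Lemma 3.2** *For every real $y$ and every cycle $C$,*

$$\Xi_C\ge0,\qquad \theta_z(C)\,\Lambda_C^2\le(1-b_C)\,\Xi_C.\tag{8}$$

*The minimum in (4) is attained at a strictly positive vector.*

The last two lemmata concern discrete time and a policy whose recurrent class meets $S$. Let $\tau$ be the first positive time at which the chain is in $S$. Let $U$ be the number of distinct nodes visited at times $0,\dots,\tau-1$. For a function $Y$ of this excursion, write

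$$\langle Y\rangle=\sum_{s\in S}t_s\,E_sY,\qquad t_s=\frac{n_s}{F(S)}.$$

**Lemma 3.3** *We have*

$$\det H_S=\frac{\langle\tau(\tau+1)\rangle}{2\langle\tau\rangle^2},\qquad \langle1\rangle\le k,\qquad \langle U\rangle=\sum_{v\in V}\frac{F(\{v\})}{F(S\cup\{v\})}\le N.\tag{9}$$

**Lemma 3.4** *Put $\omega=\langle\tau\rangle-N$ and $R=\langle(\tau-q)(\tau-q-1)\rangle$, and suppose $\omega>0$.*

*(i) If $q\ge2$, then $R\ge\omega+\dfrac{N\omega^2}{k(N-k)}$.*

*(ii) If $q\le2$, then $R\ge2\omega+\dfrac{4\omega^2}N$.*

**Proof of Theorem 3.1:** Let $z$ be active, and take $y$ from Lemma 3.1. Since $h_i=\sum_jP_{ij}(y_i-\beta_{ij}y_j)$, (1) gives

$$\mu=\sum_Cw_C\Lambda_C,\qquad \sum_in_ih_iy_i=\sum_Cw_C\Xi_C.$$

By (8) and the Cauchy–Schwarz inequality,

$$\mu^2\le\Big(\sum_C\frac{w_C(1-b_C)}{\theta_z(C)}\Big)\sum_in_ih_iy_i.$$

Together with (7) and (1), this yields

$$\frac1{\Psi_z(P,h)}\le\frac{\sum_Cw_C(1-b_C)/\theta_z(C)}{\sum_Cw_C(1-b_C)}.\tag{10}$$

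The denominator is positive because $z$ is active. Hence $\Psi_z\ge\min\{\theta_z(C):w_C>0\}$. By continuity this holds for every $z$.

For a deterministic policy with cycle $C$, the vector $n$ is the indicator of $C$ and $\det(I-K)=1-b_C$. Also $(1-b_C)y_i=\sum_{j\in C}\beta_C(i,j)h_j$ for $i\in C$. So (7) becomes

$$\Psi_z=Q_C(h)\Big/\Big(\sum_{i\in C}h_i\Big)^2,\tag{11}$$

again for every $z$ by continuity. By Lemma 3.2, some positive $h$ makes this equal to $\theta_z(C)$.

It remains to give the algorithm. If $z$ is not active, every cycle with $w_C>0$ has $\theta_z(C)=1\le\Psi_z$, and any of them will do. Otherwise keep $y$ fixed. For any stochastic matrix $P'$ on $G$, unichain or not, put

$$\Delta(P')=\det(I-\beta\circ P'),\quad \Lambda(P')=\sum_Cw_C(P')\Lambda_C,\quad \Xi(P')=\sum_Cw_C(P')\Xi_C.$$

These functions are affine in each row of $P'$. The identity in (1) rewrites $\Lambda$ and $\Xi$ as sums over arcs, so all three can be evaluated in polynomial time. Put $\Phi(P')=\Delta(P')/\Delta(P)+\Xi(P')/\Xi(P)$, and call $P'$ *good* if

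$$2\Lambda(P')/\Lambda(P)\ge\Phi(P')>0.$$

The matrix $P$ is good. We always have $\Phi\ge0$, and by (8), $\Phi(P')=0$ forces $\Lambda(P')=0$. By averaging, any given row of a good matrix can therefore be replaced by a unit vector so that the matrix stays good.

After $N$ replacements we have a good zero-one matrix. Its $\Lambda$ is positive, so it has a single cycle $C$. The arithmetic-geometric mean inequality and (8) give

$$\frac{\Lambda_C^2}{\Lambda(P)^2}\ge\frac{(1-b_C)\Xi_C}{\Delta(P)\Xi(P)}\ge\frac{\theta_z(C)\Lambda_C^2}{\Delta(P)\Xi(P)}.$$

By (7), this says $\theta_z(C)\le\Psi_z(P,h)$. □

**Proof of Corollary 3.1:** A cycle that misses $S$ has $\theta_z(C)=1$ and may be ignored. If $C$ meets $S$, then $\beta_C(i,j)=1$ when $j$ is at or after $i$ in the same gap, and $\beta_C(i,j)=0$ otherwise. A gap of length $g$ and total mass $m$ contributes $\frac12(m^2+\sum p_i^2)$ to $Q_C(p)$. The least value of this is $m^2(g+1)/(2g)$. Minimizing over the masses gives the equality in (5). By concavity of $g/(g+1)$, the value for $C$ is at least $\frac1{2|C\cap S|}+\frac1{2|C|}$. □

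**Proof of Corollary 3.2:** Take $z=ta$ and let $t\downarrow0$. Then $\Psi_z=1+tL_a(P)+O(t^2)$. For $i\ne j$, the paths from $i$ to $j$ and from $j$ to $i$ together make up $C$. Hence, uniformly over probability vectors $p$,

$$Q_C(p)=1-\frac t2\,a(C)\Big(1-\sum_ip_i^2\Big)+O(t^2).$$

So $\theta_z(C)=1-t\alpha(C)+O(t^2)$, and Theorem 3.1 gives the lower bound. By (11) with $h=\mathbf 1$, a deterministic policy with cycle $C$ has $L_a=-\alpha(C)$. For (6), take $a_{ij}=a_j$ and use $DP=H-I$. □

**Proof of Corollary 3.3:** All $a_{ij}$ are positive. Letting $t\downarrow0$ in (10) gives

$$-L_a(P)\le\frac{\sum_Cw_C\,a(C)\,\alpha(C)}{\sum_Cw_C\,a(C)}.$$

An HC of cost $c(C)$ has $\alpha(C)=\frac{N-1}{2N}(NB-c(C))\ge\frac{N-1}2(B-c^*)$. A shorter cycle has $\alpha(C)\le\frac{N-2}2B$, which is smaller. So the maximizers of $\alpha$ are the cheapest HC's, and they minimize $L_a$.

Conversely, if $P$ minimizes $L_a$, every cycle with $w_C>0$ is a cheapest HC. Then $P$ is irreducible. An arc of positive probability outside one such HC would close a shorter cycle with $w_C>0$. Hence $P$ is that HC. □

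**Proof of Theorem 3.2:** If the recurrent class misses $S$, the proof of Theorem 3.1 gives $\det H_S\ge1$. This exceeds $\psi_{N,k}$, because $(q+1)(N+r)=\sum g(g+1)\le N(N+1)$, the sum being over balanced gap lengths. So assume that the recurrent class meets $S$, and write $M=\langle\tau\rangle$. For each integer $j\ge0$,

$$\tau(\tau+1)=2(j+1)\tau-j(j+1)+(\tau-j)(\tau-j-1),\tag{12}$$

and the last term is nonnegative.

*The case $M\le N$.* This includes the deterministic policies, for which $M$ is the length of the cycle. By (9) and (12),

$$\det H_S\ge u(M):=\frac{(j+1)(2M-jk)}{2M^2},\qquad j=\lfloor M/k\rfloor.$$

The function $u$ is continuous and strictly decreasing, and $u(N)=\psi_{N,k}$. This proves the inequality. A balanced HC gives equality.

Conversely, equality forces $M=N$ and $\tau\in\{q,q+1\}$ almost surely from every $s$ with $t_s>0$. Since $\tau$ is bounded, no excursion repeats a node, so $\langle U\rangle=N$. By (9), $F(\{v\})=F(S\cup\{v\})>0$ for all $v$, so $P$ is irreducible. Boundedness of $\tau$ now shows that every cycle of positive arcs meets $S$. Thus $F(S)=1$, and hence $F(\{v\})=1$ for all $v$. So $f$ is almost surely an HC. As in the preceding proof, $P$ is an HC, and it is balanced. This proves (i).

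*The case $M>N$.* Put

$$\sigma=\frac{2r(q+1)}N<2,\qquad \rho=2N\psi_{N,k}=q+1+\frac\sigma2=\frac Nk+1+\frac{r(k-r)}{kN}.$$

Taking $j=q$ in (12), we obtain

$$2M^2(\det H_S-\psi_{N,k})=R-\sigma\omega-\frac{\rho\,\omega^2}N+q(q+1)\big(k-\langle1\rangle\big).\tag{13}$$

If $q\le2$, then $\rho<4$, and (13) is positive by Lemma 3.4(ii). If $q\ge3$ and $\sigma\le1$, it is positive by Lemma 3.4(i), because

$$\rho<\frac Nk+1+\frac k{N-k}=\frac{N^2}{k(N-k)}.$$

This proves (ii).

For (iii), take a balanced HC and a gap $s,v_1,v_2,\dots$ of length $q\ge3$. Let $v_2$ return to $v_1$ with probability $\delta$ and otherwise follow the HC. Then $F(S)=1-\delta$, and $n_s=1-\delta$ for every $s\in S$. So all $t_s$ equal 1.

In the altered gap $\tau=q+2J$, where $J$ is geometric on $\{0,1,\dots\}$ with mean $\nu=\delta/(1-\delta)$. Thus $\omega=2\nu$ and $R=2\nu+8\nu^2$. The right side of (13) is $2\nu(1-\sigma)+O(\nu^2)$. Since $\sigma>1$, this is negative for small $\delta>0$. □

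By (6), every nonnegative combination of $1\times1$ principal minors is minimized in discrete time by a deterministic policy. This already fails for a sum of two $2\times2$ minors.

**Proposition 3.1** *There is a graph on five nodes on which a randomized policy in discrete time has a smaller value of $\det H_{\{1,2\}}+\det H_{\{3,4\}}$ than any deterministic policy with any holding times.*

Proof: Let $G$ be the union of the cycles $5\to1\to2\to5$ and $5\to3\to4\to5$. For a deterministic policy, (11) and the proof of Corollary 3.1 show that one minor is 1 and the other is at least $3/7$.

Now let node 5 toss a fair coin. For $S=\{1,2\}$ we have $t_1=t_2=1$. From node 1, $\tau=1$. From node 2, $\tau=2+3J$, with $J$ geometric of mean 1. By (9), $\det H_S=(2+48)/(2\cdot6^2)=25/36$. By symmetry the sum is $25/18<10/7$. □

## 4 The Remaining Proofs

**Proof of Lemma 3.1:** Every node leads to a row of $K$ with sum less than one, so $K$ has spectral radius less than one. Put $p_i=n_ih_i/\mu$. Multiply (2) on the left by $I-P+\lambda\operatorname{diag}h$. The constant terms give $(I-P)D+hn^T/\mu=I$. The terms of order $\lambda$, multiplied on the left by $n^T$, give $p^TD=0$. Hence

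$$\begin{bmatrix}I-P&h\\p^T&0\end{bmatrix}^{-1}=\begin{bmatrix}D&\mathbf 1\\n^T/\mu&0\end{bmatrix}.$$

Since $I-K=I-P+z\circ P$, it follows that

$$\Psi_z=\det\begin{bmatrix}I-K&h\\p^T&0\end{bmatrix}\Big/\det\begin{bmatrix}I-P&h\\p^T&0\end{bmatrix}=\frac{p^T\operatorname{adj}(I-K)\,h}{p^T\operatorname{adj}(I-P)\,h}.$$

The numerator is $\det(I-K)\,p^Ty$ and the denominator is $\mu$. □

**Proof of Lemma 3.2:** Number the nodes of $C$ cyclically. Write $\beta_i=\beta_{i,i+1}$ and $\eta_i=y_i-\beta_iy_{i+1}$. Then

$$\Xi_C=\frac12\sum_i\big[\eta_i^2+(1-\beta_i^2)y_{i+1}^2\big]\ge0.\tag{14}$$

This sum of squares plays the part of the martingale variance formula in [10]. If $b_C=1$, then $\Lambda_C=0$ and $Q_C$ is constant on the simplex, so we are done.

Let $b_C<1$. Then $y=\Gamma\eta$, where $\Gamma_{ij}=\beta_C(i,j)/(1-b_C)$. So $(1-b_C)\Xi_C=Q_C(\eta)$ and $\Lambda_C=\sum\eta_i$. By (14), $Q_C$ is positive definite. It therefore suffices to show that its minimizer $p$ on the whole hyperplane $\sum p_i=1$ is strictly positive.

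At this minimizer $(\Gamma+\Gamma^T)p$ is a positive multiple of $\mathbf 1$. Rescale $p$ so that the multiple is one, and put $u=\Gamma p$ and $v=\Gamma^Tp$. Then

$$u_i+v_i=1,\qquad u_i=p_i+\beta_iu_{i+1},\qquad v_{i+1}=p_{i+1}+\beta_iv_i.$$

Elimination gives

$$\begin{aligned}(1-\beta_i^2)\,u_i&=p_i-\beta_ip_{i+1}+\beta_i(1-\beta_i),\\(1-\beta_i^2)\,v_{i+1}&=p_{i+1}-\beta_ip_i+\beta_i(1-\beta_i).\end{aligned}\tag{15}$$

In particular, $p_i=p_{i+1}$ whenever $\beta_i=1$.

Suppose the least entry $p_*$ of $p$ is at most zero. Take a node where it occurs, and let $i,\dots,j$ be the maximal path through that node on whose arcs $\beta=1$. Possibly $i=j$. Then $p=p_*$ along this path, $\beta_{i-1}<1$ and $\beta_j<1$.

Since $p_j-\beta_jp_{j+1}\le(1-\beta_j)p_*\le0$, (15) gives $u_j\le\beta_j/(1+\beta_j)<\frac12$. In the same way, $v_i<\frac12$. Along the path $u_l=p_*+u_{l+1}$, so $u_i\le u_j$. Thus $u_i+v_i<1$, a contradiction. □

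**Proof of Lemma 3.3:** Here $K$ is $P$ with the columns in $S$ set to zero. So $\det(I-K)=F(S)$ and $(K^t\mathbf 1)_s=\Pr_s(\tau>t)$. The vector $n^T(I-K)$ agrees with $n^T$ on $S$ and vanishes elsewhere. Hence

$$n_v=\sum_{s\in S}n_s\,[(I-K)^{-1}]_{sv}.\tag{16}$$

Summing over $v$ gives $\mu=F(S)\langle\tau\rangle$. Likewise,

$$\sum_vn_vy_v=\sum_{s\in S}n_s\sum_{t\ge0}(t+1)\Pr\nolimits_s(\tau>t)=\tfrac12F(S)\langle\tau(\tau+1)\rangle.$$

Now (7) gives the formula for $\det H_S$.

For $v\notin S$, the entry $[(I-K)^{-1}]_{sv}$ is the probability that the excursion from $s$ visits $v$, multiplied by $[(I-K)^{-1}]_{vv}=F(S\cup\{v\})/F(S)$. By (16), $v$ contributes $F(\{v\})/F(S\cup\{v\})$ to $\langle U\rangle$. A node $v\in S$ contributes $t_v$, which is the same expression. Each contribution is at most one, since $F$ is nondecreasing. □

**Proof of Lemma 3.4:** Erase the loops of the excursion in chronological order, keeping its first and last steps. This leaves a path $\gamma=(s,v_1,\dots,v_{g-1},s')$, where $s,s'\in S$ and the $v_i$ are distinct nodes outside $S$. Clearly $g\le U$, so $\langle g\rangle\le N$.

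We use the standard last-exit decomposition (see [12]). An excursion with loop erasure $\gamma$ is obtained in a unique way by inserting at each $v_i$ a sequence of first-return loops that avoid $S\cup\{v_1,\dots,v_{i-1}\}$. Its probability factorizes accordingly. So, given $\gamma$,

$$\tau=g+Y_1+\dots+Y_{g-1}$$

with independent $Y_i$. Each $Y_i$ is the sum of a geometric number $J_i\ge0$ of independent copies of a loop length $\xi_i$. As $G$ has no self-loops, $\xi_i\ge2$. With $\nu_i=EJ_i$,

$$\operatorname{Var}Y_i=\nu_iE\xi_i^2+(EY_i)^2\ge2EY_i+(EY_i)^2.\tag{17}$$

Define the following functions of $\gamma$:

$$e=E[\tau\mid\gamma]-g,\quad d=q-g,\quad \varphi=1-\frac1g,\quad R_\gamma=E[(\tau-q)(\tau-q-1)\mid\gamma].$$

For $g\ge2$, (17) gives $\operatorname{Var}(\tau\mid\gamma)\ge2e+e^2/(g-1)$. Since $R_\gamma=(e-d)(e-d-1)+\operatorname{Var}(\tau\mid\gamma)$, we get

$$R_\gamma\ge d(d+1)+(1-2d)e+e^2/\varphi.\tag{18}$$

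For $g=1$ we have $e=0$, and (18) holds with the last term omitted.

(i) Fix $x\ge0$ and put $\kappa=(2x-1)_+$. For every integer $d$,

$$d(d+1)-(d+x)_+^2\ge-x^2-\kappa d.\tag{19}$$

If $x\ge\frac12$ or $d\ge0$, this follows from $d(d+1)-(d+x)^2=-x^2-(2x-1)d$. Otherwise $\kappa=0$ and the left side is $d(d+1)\ge0$.

Subtract $(1+2x)e$ from (18) and minimize over $e\ge0$. Then use $d(d+1)\ge\varphi\,d(d+1)$ and (19). This gives

$$R_\gamma-(1+2x)e\ \ge\ d(d+1)-\varphi\,(d+x)_+^2\ \ge\ -\varphi x^2-\kappa\varphi d.\tag{20}$$

Whatever the sign of $d$, we have $\varphi d\le(1-1/q)d$. Also $\langle d\rangle\le N-\langle g\rangle$, and the right side is nonnegative. Hence $\kappa\langle\varphi d\rangle\le(1+2x)(N-\langle g\rangle)$. Since $\langle e\rangle=\omega+N-\langle g\rangle$, applying $\langle\cdot\rangle$ to (20) gives

$$R\ge(1+2x)\omega-x^2\langle\varphi\rangle.$$

By Cauchy–Schwarz, $\langle1/g\rangle\ge\langle1\rangle^2/N$. As $\langle1\rangle\le k\le N/2$, it follows that $\langle\varphi\rangle\le k(N-k)/N$. Now take $x=N\omega/(k(N-k))$.

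(ii) If $g=2$, a loop at $v_1$ visits a third node. Put $\ell=2+\Pr(J_1\ge1\mid\gamma)$ when $g=2$, and $\ell=g$ otherwise. Then $\ell\le E[U\mid\gamma]$, so $\langle\ell\rangle\le N$. Put $e'=E[\tau\mid\gamma]-\ell\ge0$, so that $\langle e'\rangle\ge\omega$. By Cauchy–Schwarz it suffices to prove

$$R_\gamma\ge2e'+4e'^2/\ell.\tag{21}$$

If $g=1$, then $e'=0$ and (21) is clear. If $g\ge3$, then $d\le-1$ and $1/\varphi\ge4/g$, so (21) follows from (18).

Let $g=2$, and drop the index 1. For $q\le2$ we have $(\tau-q)(\tau-q-1)\ge Y(Y-1)$. Since $\xi^2\ge3\xi-2$ and $e=\nu E\xi$, the identity in (17) gives

$$R_\gamma\ge\nu E\xi^2+2e^2-e\ge2(e-\nu)+2e^2.$$

Put $\pi=\Pr(J\ge1\mid\gamma)=\nu/(1+\nu)$. Then $e'=e-\pi$ and $\nu-\pi=\nu\pi$, so

$$2(e-\nu)+2e^2-(2e'+2e'^2)=2\pi(2e-\nu-\pi).$$

This is nonnegative, because $e\ge2\nu$ and $\pi\le\nu$. As $\ell\ge2$, (21) follows. □

## 5 Conclusions

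The criterion of Filar and Liu belongs to the family (3), each member of which is minimized by a cycle when holding times are free. For these criteria nothing is lost by searching over randomized policies, and any policy can be rounded in polynomial time to a cycle that, with suitable holding times, is at least as good. Theorem 3.2(iii) shows that the holding times cannot always be dispensed with. Proposition 3.1 shows that the property is not preserved under addition.

We have worked without perturbation. The perturbed matrices of [1] are policies on the complete graph, so the bound $\frac1{2k}+\frac1{2N}$ and the bound in Theorem 3.2(ii) apply to them. We have not determined the exact minimizers in the perturbed process.
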